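\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Auto-labeling with Linear Models Is Universal\\ and Costs Exactly One Dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Threshold-based auto-labeling (TBAL) repeatedly fits a model, labels the points on which it is confident, and removes them. In experiments, linear models used in this way label datasets on which every single linear model fails. We determine how far this phenomenon extends and what it costs. We give a polynomial-time linear TBAL algorithm, with no tuning parameters, whose error tends to zero for every distribution with a density and every measurable labeling. If the class boundaries in $\R^d$ have smoothness $\alpha\in[1,2]$, it reaches error $\epsilon$ in $O(\epsilon^{-d/\alpha})$ rounds. For $d\ge3$ we prove a matching lower bound for all linear TBAL systems, including those that know every label in advance. Decision trees of halfspaces have exponent $(d-1)/\alpha$, so auto-labeling costs exactly one dimension. The cost appears already for two disjoint balls. It disappears when the features lie on a sphere: after one coordinate is appended, the same algorithm attains the minimax error among all learners that use i.i.d.\ labels, with no logarithmic loss.
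\end{abstract}

\section{Introduction}

Human annotation is a large part of the cost of supervised learning, and many labeling pipelines pass some of the work to a model. \citet{V23} gave the first analysis of a widely used design, \emph{threshold-based auto-labeling} (TBAL). In each round the system trains a classifier and uses human-labeled data to choose a confidence threshold. It labels the points above the threshold, removes them, and continues on the rest.

A striking observation in that work is that the model class need not fit the data. On two concentric circles no linear classifier is accurate, yet TBAL with linear classifiers labels almost the whole dataset correctly. The same happens on an XOR pattern. The accompanying theory does not explain these experiments. Its general coverage bound is stated in terms of the regions that the algorithm happens to select, and it is made explicit only when the labels are linear. Later work improves the confidence function \citep{V24} or certifies the error of a given model \citep{CIZ25}. It leaves open whether the two examples are special.

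\begin{quote}
\textbf{Goal.} Determine which datasets a misspecified linear model can auto-label, and how many rounds and human labels this takes.
\end{quote}

The difficulty is geometric. A thresholded linear score removes a halfspace, so the unlabeled region is always convex. The system can only reach the middle of the data by first removing what lies outside it, and each cut has to be almost pure.

\textbf{Our Contributions.}
\begin{itemize}
\item We give a polynomial-time TBAL algorithm with linear models that is \textbf{consistent for every labeling} of a distribution with a density (Theorem~\ref{thm:universal}). Its number of rounds certifies its error, so it needs no separate validation set (Theorem~\ref{thm:error}).
\item We find the \textbf{optimal tradeoff between rounds and error}. For boundaries of smoothness $\alpha\in[1,2]$ in dimension $d\ge3$, the best worst-case error after $k$ rounds is $\Theta(k^{-\alpha/d})$. The algorithm attains it without knowing $\alpha$ (Theorem~\ref{thm:main}). Further smoothness does not help (Theorem~\ref{thm:balls}).
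\item We show that one appended coordinate makes the algorithm \textbf{minimax optimal among all learners} that use i.i.d.\ labels (Corollary~\ref{cor:lift}). With polynomial features this extends to every smoothness $\alpha\ge1$.
\end{itemize}

These results sharpen both messages of \citet{V23}. A poor model class can label the entire dataset. On the other hand, their algorithm with linear models can require $\Omega(\epsilon^{-d/\alpha})$ rounds, each consuming new validation points, however well the models are trained (Corollary~\ref{cor:pool}).

\section{Outside-In Auto-Labeling Algorithm}

\subsection{Problem Setup}

\paragraph{Notation.} The pool consists of $N$ i.i.d.\ points from a distribution $\mu$ on $\R^d$. As in \citet{V23}, labels come from an unknown measurable function $f:\R^d\to\cY$, where $\cY$ is finite, and a human returns $f(x)$ on request. The \emph{coverage} is the fraction of the pool labeled by machine. The \emph{auto-labeling error} is the fraction of those labels that are wrong. We write $|x|$ for the Euclidean norm and $\B$ for the closed unit ball.

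\paragraph{Lists.} A \emph{list} of length $k$ is a sequence $L=((H_1,y_1),\dots,(H_k,y_k))$ of sets, called \emph{cuts}, with labels. It gives $x$ the label of the first cut that contains $x$. Its error $\err(L)$ is the $\mu$-measure of the points that get a wrong label or no label. The list is \emph{linear} if every cut is a closed halfspace or all of $\R^d$.

A binary TBAL round with an affine score, and a confidence that increases with the absolute value of the score, makes at most two linear cuts. This holds also if each class has its own threshold. We call any system built from such rounds \emph{linear TBAL}.

\paragraph{Hypothesis Class and Confidence Function.} Our scores are polynomials of degree at most $q$. The main case is $q=1$. Let $p$ be the number of nonconstant monomials, so that $p=d$ for $q=1$. Two finite sets $P,Q$ are \emph{separable} if some score is at least $1$ on $P$ and at most $-1$ on $Q$. If they are also nonempty, $\mathrm{SVM}(P,Q)$ denotes the unique such score whose nonconstant coefficients have the least Euclidean norm.

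\subsection{Description of the algorithm}

\begin{algorithm}[h]
\caption{Outside-In Auto-Labeling}\label{alg:main}
\begin{algorithmic}[1]
\State Obtain human labels for $n<N$ random pool points. Let $S$ be the set of these points.
\While{$S\neq\emptyset$}
\State Let the \emph{anchor} $a$ be the point of $S$ with the largest norm, and let $y=f(a)$.
\State Let $x_1,x_2,\dots$ be the points of $S$ with label $y$, in decreasing order of $\ip{a}{x}$.
\State Let $Q$ be the set of the other points of $S$.
\If{$Q=\emptyset$}
\State $H=\R^d$
\Else
\State Find the largest $j$ for which $P_j=\{x_1,\dots,x_j\}$ and $Q$ are separable.
\State $g=\mathrm{SVM}(P_j,Q)$ and $H=\{x:g(x)\ge0\}$
\EndIf
\State Give label $y$ to all unlabeled pool points in $H$, and replace $S$ by $S\setminus H$.
\EndWhile
\end{algorithmic}
\end{algorithm}

Ties in Algorithm~\ref{alg:main} are broken lexicographically. A round has three steps.
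\begin{enumerate}
\item It starts from the outermost labeled point. This point is the unique maximizer of $\ip{a}{\cdot}$ on $S$, so $x_1=a$ and $P_1$ is always separable from $Q$.
\item It trains on as many nearby points of the same class as the model can fit. A binary search over linear programs finds $j$, and one quadratic program finds $g$.
\item It auto-labels the points where the confidence $g$ is nonnegative. The cut makes no mistake on the remaining human labels. Labeled and unlabeled points in the cut are both removed.
\end{enumerate}
Each round removes its anchor, so there are at most $n$ rounds and the running time is polynomial in the input size for fixed $q$. The last cut is $\R^d$, so the coverage is $1-n/N$. We write $L_n$ for the resulting list and $k_n$ for its length. The other $N-n$ pool points are independent of $L_n$. Hence the expected auto-labeling error is $\E\,\err(L_n)$.

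\subsection{Comparison with the Original Workflow}

Algorithm~\ref{alg:main} keeps the train, threshold and remove loop of \citet{V23}, with two changes. It trains on a selected subset in place of minimizing the risk on all training data. It also uses one i.i.d.\ sample for both training and validation. Our upper bounds are for this algorithm. Our lower bounds hold for all linear TBAL systems, including theirs.

\section{Theoretical Analysis}

We first reduce the error to the number of rounds. This step is a sample compression argument \citep{VC74,LW86}, and it makes no assumption on $\mu$ or $f$. All proofs are in the supplementary material.

\begin{theorem}[Error from the Number of Rounds]\label{thm:error}
We have $\E\,\err(L_n)\le(2p+4)\,\E k_{n+1}/(n+1)$. Moreover, put $\kappa=(2p+4)k_n$. With probability at least $1-\delta$, either $\kappa\ge n$ or
\[
\err(L_n)\le\frac{\kappa\log n+\log(n/\delta)}{n-\kappa}.
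\]
\end{theorem}

The main work is to show that $k_n$ is much smaller than $n$.

\begin{theorem}[Universality]\label{thm:universal}
Let $q=1$. Suppose that $\mu$ has a density and $f$ is any measurable labeling, or that $\mu$ is arbitrary and $f$ is continuous at $\mu$-almost every point. Then $\E k_n=o(n)$ and $\E\,\err(L_n)\to0$.
\end{theorem}

Thus any target error is reached with a number of human labels that does not depend on $N$, and the coverage tends to one as the pool grows. To obtain rates we measure the smoothness $\alpha$ and the dimension $s$ of the class boundaries.

\begin{definition}[Regular Instance]\label{def:regular}
Let $\alpha\ge1$, $s>0$ and $M\ge1$. The pair $(\mu,f)$ is \emph{$(\alpha,s,M)$-regular} if $\mu$ is concentrated on a set $\cX\subseteq\B$ and each label $y$ has a measurable function $\phi_y:\cX\to\R$, nonnegative where $f=y$ and nonpositive elsewhere, such that the following hold for all $t>0$ and $\rho\in(0,1]$.
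\begin{itemize}
\item[(R1)] For each $a\in\cX$, some polynomial $T$ of degree less than $\alpha$ satisfies $|\phi_y(x)-T(x)|\le M|x-a|^\alpha$ on $\cX$.
\item[(R2)] $\mu(|\phi_y|\le t)\le Mt$.
\item[(R3)] The points of $\cX$ within $3\rho$ of a differently labeled point of $\cX$ can be covered by at most $M\rho^{-s}$ sets of diameter less than $\rho$.
\item[(R4)] The part of $\cX$ in any ball of radius $7\rho$ can be covered by at most $M$ sets of diameter less than $\rho$.
\end{itemize}
\end{definition}

Conditions (R1) and (R2) are the usual H\"older and margin conditions. Condition (R3) is a box-counting condition, as in \citet{SN06}. Condition (R4) always holds with $M=e^{O(d)}$, and with a smaller $M$ when the data have low intrinsic dimension.

\begin{theorem}[Overall Rounds and Auto-Labeling Error]\label{thm:rates}
Let $(\mu,f)$ be $(\alpha,s,M)$-regular with $\alpha\le q+1$. Put $s_*=s$ if $\cX$ lies on the unit sphere, and $s_*=s+1$ otherwise. Then
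\[
\E k_n\le C\,n^{s_*/(s_*+\alpha)}\qquad\text{and}\qquad \E\,\err(L_n)\le C\,p\,n^{-\alpha/(s_*+\alpha)},
\]
where $C$ depends only on $\alpha,s,M,q$ and $|\cY|$.
\end{theorem}

\textbf{Discussion.} A round clears its class from a spherical cap around the anchor. A cap of width $\rho$ has depth about $\rho^2$. A boundary cell of size $\rho$ therefore holds about $1/\rho$ such caps, which allows at most about $\rho^{-s-1}$ rounds of width $\rho$. This is where the extra dimension comes from. On a sphere all anchors have the same norm, and a cell holds only one cap of each class.

Smoothness enters through a second count. The cut can tilt to follow the boundary, so a round stops at width $\rho$ only when a nearby sample point has $|\phi_y|=O(\rho^\alpha)$. There are $O(n\rho^\alpha)$ such points. The theorem follows by taking the smaller count at each scale.

\subsection{Linear Classifier Setting}

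From here on $\mu$ is uniform on $\B\subset\R^d$ and the labels are binary. Let $\cF_\alpha$ be the class of labelings for which $(\mu,f)$ is $(\alpha,d-1,M)$-regular. We fix any $M$ above a threshold that depends on $d$ and $\alpha$. The positive constants $c,C$ may depend on $d,\alpha,M$. Our main result says that the extra dimension cannot be avoided.

\begin{theorem}[Optimal Tradeoff between Rounds and Error]\label{thm:main}
Let $d\ge3$ and $1\le\alpha\le2$. For every $k\ge1$,
\[
c\,k^{-\alpha/d}\ \le\ \sup_{f\in\cF_\alpha}\ \inf_{L}\ \err(L)\ \le\ C\,k^{-\alpha/d},
\]
where the infimum is over linear lists of length at most $k$. For $\epsilon\in(0,1)$, Algorithm~\ref{alg:main} with $q=1$ and $n=\lceil C\epsilon^{-1-d/\alpha}\rceil$ has expected error at most $\epsilon$ and uses $O(\epsilon^{-d/\alpha})$ rounds in expectation.
\end{theorem}

The hard labeling in this theorem depends on $k$. For $\alpha=2$ a single simple labeling is hard for all $k$, even in the plane.

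\begin{theorem}[Two Balls]\label{thm:balls}
Let $d\ge2$. Let $f$ be positive exactly on the two closed balls of radius $1/4$ centered at $\pm e_1/2$. The least error of a linear list of length at most $k$ is $\Theta(k^{-2/d})$.
\end{theorem}

So even analytic boundaries do not improve the exponent beyond $2/d$. Both lower bounds carry over to finite pools in which humans may label any points.

\begin{corollary}[Rounds and Validation Data]\label{cor:pool}
Let $d\ge3$ and $\alpha\in[1,2]$, or let $d=\alpha=2$. For every sufficiently small $\epsilon$ there is $f\in\cF_\alpha$ with the following property. If $N/\log N\ge C\epsilon^{-1}(\epsilon^{-d/\alpha}+\log(1/\delta))$, then with probability at least $1-\delta$ over the pool, every linear TBAL run with error at most $\epsilon$ and coverage at least $1-\epsilon$ has at least $c\epsilon^{-d/\alpha}$ rounds that auto-label a point. If each such round removes at least $n_0$ validation points, the validation set has size at least $c\,n_0\,\epsilon^{-d/\alpha}$.
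\end{corollary}

\textbf{Tightness of the Bounds.} The algorithm of \citet{V23} accepts a threshold only if at least $n_0$ validation points lie above it, and it then removes them. Resolving an error rate of $\epsilon$ calls for $n_0$ of order at least $1/\epsilon$. With that choice, its validation set has size $\Omega(\epsilon^{-1-d/\alpha})$. This is the order of the \emph{total} number of human labels that Algorithm~\ref{alg:main} needs for expected error $\epsilon$.

\subsection{Removing the Extra Dimension}

The map $x\mapsto\tilde x=\frac12\big(x,\sqrt{4-|x|^2}\big)$ sends $\B$ into the unit sphere of $\R^{d+1}$.

\begin{corollary}[Minimax Optimality]\label{cor:lift}
Let $d\ge2$ and $1\le\alpha\le q+1$. Run Algorithm~\ref{alg:main} on the points $\tilde x$. For every $f\in\cF_\alpha$,
\[
\E k_n\le C\,n^{(d-1)/(d-1+\alpha)}\qquad\text{and}\qquad\E\,\err(L_n)\le C\,n^{-\alpha/(d-1+\alpha)},
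\]
where $C$ may also depend on $q$. Every learner that receives $n$ i.i.d.\ labeled points has expected error at least $c\,n^{-\alpha/(d-1+\alpha)}$ on some $f\in\cF_\alpha$.
\end{corollary}

The lower bound here is classical \citep{KT93}. The new statement is that a sequence of support vector machines attains it in polynomial time, simultaneously for all $\alpha\le q+1$.

\section{Examples}

\textbf{Separated classes.} Suppose the data lie in $\B$ and different classes are at distance at least $\gamma$. Lemmas~\ref{lem:packing} and~\ref{lem:witness}(a) give $k_n=O(\gamma^{-d-1})$ for every $n$, when $d$ and $\cY$ are fixed. The expected error is then $O(1/n)$, whatever the shapes of the classes. This covers circle and XOR patterns with a gap between the classes.

\textbf{One ball and two balls.} If the positive class is one ball, cutting along the facets of a circumscribed polytope gives error $O(k^{-2/(d-1)})$ \citep{D74}. The same works for a fixed number of concentric shells. A decision tree also achieves this rate on two balls, because it can first split the space between them. A list cannot, by Theorem~\ref{thm:balls}. Concentric circles are therefore an unusually easy test of TBAL.

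\textbf{Normalized embeddings.} Features scaled to unit norm already lie on a sphere. If they form a $(2,s,M)$-regular instance, linear models give expected error $O(d\,n^{-2/(s+2)})$. Given $s$ and $M$, the ambient dimension enters only as a linear factor.

\section{Related Works}

The workflow and the motivating experiments are due to \citet{V23}. \citet{V24} learn confidence functions that increase coverage, and \citet{CIZ25} give assumption-free error guarantees for labels from pretrained models. These works do not bound the coverage that a misspecified class can reach over many rounds.

Our lists are decision lists \citep{R87} with linear tests. Cutting off one class at a time by hyperplanes goes back to \citet{M68} and \citet{MGR90}. \citet{R17} shows that a chain of perceptrons is a universal classifier, which is the closest precedent for Theorem~\ref{thm:universal}. That result is about representation, and it does not give a consistent learning rule. \citet{A04} bounds the generalization error of threshold decision lists in terms of their length, and \citet{MS05} give compression bounds for lists. What we add is a rule whose length is provably sublinear and of optimal order. Lower bounds on length are known for Boolean functions \citep{CMMS20}. We know of no earlier sharp rates for smooth boundaries.

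Repeated thresholding of linear scores is also used to learn halfspaces with noise \citep{BFKV98,DGT19}. Other work finds one reliable halfspace under Gaussian marginals \citep{DRZ24,HJ25}, or uses partial learners for multi-index models under log-concave marginals \citep{DKM26}. These results concern computation in high dimension for structured targets. Ours concern nonparametric labelings.

Minimax rates for estimating sets with smooth boundaries are due to \citet{KT93} and \citet{MT95}. \citet{CN08} treat active queries. Several of our tools are standard. We use leave-one-out bounds and stable compression \citep{VC74,BHMZ20}, and the lifting of balls to halfspaces. Our anchors resemble the prototypes of condensed nearest neighbors \citep{H68}. Caps of width $\rho$ and depth $\rho^2$ are familiar from cap coverings and convex hull peeling \citep{BL88,D04}, and they account for the exponent in Lemma~\ref{lem:small}.

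\section{Conclusion and Future Work}

Linear models suffice to auto-label any deterministic labeling of a distribution with a density. Their cost in rounds is that of a problem with one more dimension, and moving the features to a sphere removes this cost.

Several questions remain. We have not determined the optimal exponent in the plane for $\alpha<2$. Algorithm~\ref{alg:main} fits its sample exactly, and we prove nothing for noisy labels. Corollary~\ref{cor:lift} is optimal for i.i.d.\ labels only, and it would be useful to find a query rule with which the same loop attains the active learning rate.

\newpage
\appendix
\section*{Supplementary Material}

Section~\ref{app:def} fixes notation. Section~\ref{app:upper} proves the guarantees for Algorithm~\ref{alg:main}, followed by their supporting lemmas. Sections~\ref{app:lower} and~\ref{app:balls} prove the lower bounds, and Section~\ref{app:cor} proves the corollaries.

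\section{Definitions and Notation}\label{app:def}

\paragraph{The scale of a round.} Define
\begin{equation}\label{eq:D}
D(a,x)=|a|^2-\ip{a}{x}=\tfrac12|a-x|^2+\tfrac12\big(|a|^2-|x|^2\big).
\end{equation}
This is an affine function of $x$. If $a$ is the anchor of a round and $x$ is still in $S$ at the start of that round, both terms on the right are nonnegative. The round orders its points $x_1,x_2,\dots$ by increasing $D(a,\cdot)$. If its prefix $P_j$ omits a point with the anchor's label, the \emph{scale} of the round is $\sqrt{D(a,x_{j+1})}>0$. Otherwise, and also when $Q=\emptyset$, the scale is infinite. Each label has at most one round of infinite scale.

\paragraph{Pieces.} Given a linear list and a convex domain $K_0$, put $K_i=K_{i-1}\setminus H_i$ and $C_i=K_{i-1}\cap H_i$. All these sets are convex. The \emph{piece} $C_i$ receives the label $y_i$. We write $B(z,r)$ for the closed ball with center $z$ and radius $r$.

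\section{Proofs}

\subsection{Proofs for the General Setup}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
The list depends only on the labeled set $S$, and it labels every point of $S$ correctly. Draw $n+1$ points, and let $S^\circ$ be the subset given by Lemma~\ref{lem:stable}. Deleting an observation that is repeated, or that lies outside $S^\circ$, does not change the list. Hence at most $(2p+4)k_{n+1}$ observations are mislabeled by the list built from the other $n$. Exchangeability gives the first claim.

For the second claim, fix a set $I$ of $i$ indices with $1\le i<n$, and put $e_i=(i\log n+\log(n/\delta))/(n-i)$. The list built from $I$ is independent of the other observations. The probability that it has error above $e_i$ and yet labels all of them correctly is at most $e^{-e_i(n-i)}=\delta n^{-i-1}$. The sum over all $I$ is at most $\delta$. By Lemma~\ref{lem:stable}, $L_n$ is the list built from some $I$ with $|I|\le\kappa$. The claim follows because $e_i$ increases with $i$.
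\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
By Theorem~\ref{thm:error} it suffices to show $\E k_n=o(n)$. Fix $\Lambda>1$. Below, $C_\Lambda$ depends only on $\Lambda$, $d$ and $|\cY|$. For $\rho\le1$, cover $B(0,\Lambda)$ by $C_\Lambda\rho^{-d}$ subsets of diameter less than $\rho$. On each of them $|x|^2$ varies by at most $2\Lambda\rho$. Lemma~\ref{lem:packing} gives
\begin{equation}\label{eq:large}
\#\{\text{rounds with scale at least $\rho$ and anchor in $B(0,\Lambda)$}\}\le C_\Lambda\,\rho^{-d-1}.
\end{equation}

Suppose first that $f$ is continuous almost everywhere. By Lemma~\ref{lem:witness}(a), the anchor of a round with scale below $\rho$ lies in the set $U_\rho$ of points at distance less than $2\rho$ from a point with another label. Anchors are distinct sample points. So for fixed $\rho$,
\[
\limsup_n\E k_n/n\le\mu(|x|>\Lambda)+\mu(U_\rho).
\]
As $\rho\downarrow0$, the sets $U_\rho$ decrease to the discontinuity set of $f$. Let $\rho\to0$ and $\Lambda\to\infty$.

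Now suppose that $\mu$ has a density. Let $G$ be the set where $1/\Lambda\le|x|\le\Lambda$ and the density is at most $\Lambda$. Fix $A>1$ and $\zeta>0$, and put $\rho=An^{-1/(d+1)}$. By inner regularity there are compact sets $F_y\subseteq f^{-1}(y)$ whose union $F$ has measure at least $1-\zeta$. They are at positive distance from one another. For large $n$ we count three kinds of rounds.
\begin{enumerate}
\item The expected number of anchors outside $G\cap F$ is at most $n(\mu(G^c)+\zeta)$.
\item By \eqref{eq:large}, at most $C_\Lambda A^{-d-1}n$ rounds have an anchor in $G$ and scale at least $\rho$.
\item Every other round has an anchor $a\in G\cap F$ and scale below $\rho$. By Lemma~\ref{lem:witness}(a), a sample point $z$ with another label satisfies
\[
|a-z|^2\le2\rho^2\quad\text{and}\quad0\le|a|^2-|z|^2\le2\rho^2 .
\]
For large $n$ this forces $z\notin F$. For fixed $z$, the points $a\in G$ satisfying these inequalities lie in a ball of radius $\sqrt2\rho$ and in a spherical shell of thickness at most $\Lambda\rho^2$. Their measure is at most $C_\Lambda\rho^{d+1}$. The expected number of such pairs $(a,z)$ is therefore at most $n^2\zeta C_\Lambda\rho^{d+1}=\zeta C_\Lambda A^{d+1}n$.
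\end{enumerate}
Divide by $n$ and take the limit superior. Then let $\zeta\to0$, $A\to\infty$ and $\Lambda\to\infty$, in this order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Finite scales are at most $\sqrt2$. Fix a label $y$ and $\rho\in\{1,\frac12,\frac14,\dots\}$. Let $k_{y,\rho}$ be the number of rounds with label $y$ and scale in $[\rho,2\rho)$. We bound it in two ways.

By Lemma~\ref{lem:witness}(a), the anchor of each such round is within $2\sqrt2\rho<3\rho$ of a point with another label. It thus lies in one of the $M\rho^{-s}$ sets of (R3), which we may take to be subsets of $\cX$. On each set $|x|^2$ varies by at most $2\rho$, and it is constant if $\cX$ lies on the sphere. By Lemma~\ref{lem:packing}, each set holds at most $3/\rho$ of these anchors, or at most one in the spherical case. Hence
\[
k_{y,\rho}\le3M\rho^{-s_*}.
\]

By Lemma~\ref{lem:witness}(b), each such round also has a sample point $z$ with $D(a,z)\le20\rho^2$ and $|\phi_y(z)|\le5\cdot2^{q+\alpha}M\rho^\alpha$. Charge the round to $z$. By \eqref{eq:D}, the anchors charged to $z$ lie in $B(z,7\rho)$ and have squared norms in $[|z|^2,|z|^2+40\rho^2]$. By (R4) and Lemma~\ref{lem:packing} there are at most $41M$ of them. Condition (R2) now gives
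\[
\E k_{y,\rho}\le205\cdot2^{q+\alpha}M^3\,n\rho^\alpha .
\]

Use the first bound for $\rho\ge n^{-1/(s_*+\alpha)}$ and the second for smaller $\rho$. Both sums are geometric and of order $n^{s_*/(s_*+\alpha)}$. Summing over $y$ and adding the at most $|\cY|$ rounds of infinite scale bounds $\E k_n$. Theorem~\ref{thm:error} then bounds the error.
\end{proof}

\begin{lemma}[Packing]\label{lem:packing}
Let $W$ have diameter less than $\rho$, and let $J$ be an interval of length $V$. At most $V/\rho^2+1$ rounds with a given label have scale at least $\rho$ and an anchor $a\in W$ with $|a|^2\in J$.
\end{lemma}

\begin{proof}
Let $a,a'$ be two such anchors, with $a$ the earlier one. The point $a'$ survives the round of $a$, so it is outside that round's prefix. Thus $D(a,a')\ge\rho^2$. By \eqref{eq:D},
\[
|a|^2-|a'|^2=2D(a,a')-|a-a'|^2>\rho^2 .
\]
So the squared norms of these anchors are more than $\rho^2$ apart.
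\end{proof}

\begin{lemma}[Witness]\label{lem:witness}
Consider a round with anchor $a$, label $y$ and finite scale $r$.
\begin{itemize}
\item[(a)] Some $z\in Q$ has $D(a,z)\le r^2$.
\item[(b)] If the instance is $(\alpha,s,M)$-regular and $\alpha\le q+1$, some $z\in Q$ has $D(a,z)\le5r^2$ and $|\phi_y(z)|\le5\cdot2^qMr^\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
The finite sets $P_{j+1}$ and $Q$ are not separable. Hence every score that is nonnegative on $P_{j+1}$ is nonnegative at some point of $Q$. Otherwise we could shift and rescale it to separate them. Since $D(a,\cdot)\le r^2$ on $P_{j+1}$, the score $r^2-D(a,\cdot)$ proves (a).

For (b), let $T$ be the polynomial from (R1) at $a$. Its degree is at most $q$. Put
\[
\lambda=2^qMr^\alpha,\qquad u(x)=\big(D(a,x)/r^2\big)^q .
\]
Every remaining sample point has $|x-a|^2\le2D(a,x)$. Since $\alpha/2\le q$, such points satisfy
\[
|\phi_y(x)-T(x)|\le M\big(2D(a,x)\big)^{\alpha/2}\le\lambda\,(1+u(x)).
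\]
Consider the score $\ell=T+\lambda(4-2u)$, which has degree at most $q$. On $P_{j+1}$ we have $\phi_y\ge0$ and $u\le1$, so $T\ge-2\lambda$ and $\ell\ge0$. Hence some $z\in Q$ satisfies
\[
0\le\ell(z)\le\phi_y(z)+\lambda\,(5-u(z)).
\]
As $\phi_y(z)\le0$, this says $|\phi_y(z)|+\lambda u(z)\le5\lambda$. Both claims follow.
\end{proof}

\begin{lemma}[Stability]\label{lem:stable}
Suppose Algorithm~\ref{alg:main} takes $k$ rounds on $S$. There is $S^\circ\subseteq S$ with $|S^\circ|\le(2p+4)k$ such that it returns the same list on every $S'$ with $S^\circ\subseteq S'\subseteq S$.
\end{lemma}

\begin{proof}
Let $\Phi(x)\in\R^p$ be the vector of nonconstant monomials. From every round we keep the anchor. From a round with $Q\ne\emptyset$ we keep two further groups of points.

First, write $g=\ip{w}{\Phi}+b$. The optimality conditions of the SVM express $(w,0)\in\R^{p+1}$ as a nonnegative combination of vectors $\pm(\Phi(x),1)$. Here $x$ ranges over the tight constraints, and the sign is positive on $P_j$ and negative on $Q$. By Carath\'eodory's theorem for cones, $p+1$ points suffice, and we keep them. Both signs occur among them, because $w\ne0$ and the last coordinate vanishes. The same multipliers prove that $g$ is optimal for any subfamily of the constraints that contains these points.

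Second, if $x_{j+1}$ exists, the convex hulls of $\Phi(P_{j+1})$ and $\Phi(Q)$ intersect. Kirchberger's theorem states that two finite sets in $\R^p$ with intersecting convex hulls have subsets, of total size at most $p+2$, with intersecting convex hulls. We keep these points too. They include $x_{j+1}$, since $P_j$ and $Q$ are separable.

Let $S^\circ$ consist of all kept points. Suppose the runs on $S$ and $S'$ agree before some round. The remaining part of $S'$ is then a subset of the remaining part of $S$, and it contains the points kept from this round. So the anchor is the same, and $Q\cap S'$ is empty exactly when $Q$ is. If $Q\neq\emptyset$, the prefix $P_j\cap S'$ is separable from $Q\cap S'$. The next prefix, if there is one, is not, because of the second group. The first group then shows that the SVM returns $g$ again. By induction all cuts agree.
\end{proof}

\subsection{The Optimal Tradeoff}\label{app:lower}

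\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Theorem~\ref{thm:rates} with $q=1$ and $s_*=d$ gives $\E k_n\le Cn^{d/(d+\alpha)}$ and $\E\,\err(L_n)\le Cn^{-\alpha/(d+\alpha)}$. This proves the claim about the algorithm. By Markov's inequality, with probability at least $1/3$ neither quantity exceeds three times its bound. Taking the largest $n$ with $3Cn^{d/(d+\alpha)}\le k$ gives a list of length at most $k$ and error $O(k^{-\alpha/d})$. Bounded values of $k$ are covered by increasing the constant.

\emph{Lower bound.} Put $m=d-1\ge2$. We construct a boundary whose horizontal slices can only be labeled accurately by pieces of small diameter.

\emph{Step 1: a pattern that every long segment crosses.} Let $\psi\ge0$ be a smooth function that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. For a small $\eta>0$ define
\[
G(u)=\sum_{v\in\mathbb{Z}^m}\psi\Big(\frac{|u-v|-\sqrt m}{\eta}\Big),\qquad u\in\R^m .
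\]
This function is smooth and periodic. Consider a segment of length $\ell_0=3\sqrt m$. One endpoint is within $\sqrt m/2$ of a lattice point $v$, and the other is then at distance at least $5\sqrt m/2$ from $v$. So $G\ge1$ on a part of the segment of length at least $\eta$.

The segment meets the supports of $O_m(1)$ terms of the sum. Each support is a spherical shell of thickness at most $2\eta$, and a line meets it in length $O_m(\sqrt\eta)$. Fix $\eta$ so small that $G=0$ on at least half of every such segment. Then each of the sets $\{G\ge1\}$ and $\{G=0\}$ occupies a fraction at least $\eta/(2\ell_0)$ of every segment of length at least $\ell_0$.

\emph{Step 2: the labeling.} Write $x=(u,t)\in\R^m\times\R$. For $0<b\le1/2$, let $f$ be positive exactly where
\[
\phi(u,t)=b^\alpha G(u/b)-t\ \ge\ 0 .
\]
The boundary is the graph of a function whose Lipschitz constant is bounded independently of $b$. This gives (R3) with $s=d-1$, and also (R1) if $\alpha=1$. For $1<\alpha\le2$, the first-order Taylor remainder of $\phi$ at distance $r$ is at most $Cb^\alpha\min\{r/b,(r/b)^2\}\le Cr^\alpha$, which gives (R1). Integrating in $t$ gives (R2), and (R4) is automatic. Thus $f\in\cF_\alpha$, using $\phi$ and $-\phi$ for the two labels.

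\emph{Step 3: large pieces make errors.} Fix $t\in(0,b^\alpha)$. The slice of $\B$ at height $t$ is an $m$-dimensional ball of radius between $1/2$ and $1$. Let $v_0$ be the volume of the $m$-dimensional ball of radius $1/2$. On the slice, $f$ is positive where $G(u/b)\ge1$ and negative where $G(u/b)=0$.

Let $W$ be a convex subset of the slice with diameter greater than $r=2\ell_0b$. Choose $u_1,u_2\in W$ with $|u_1-u_2|>r$. For each $u\in W$, the segment from $(u+u_1)/2$ to $(u+u_2)/2$ lies in $W$. So every point of $(W+u_1)/2$ lies on a chord of $W$ that is parallel to $u_2-u_1$ and has length at least $\ell_0b$. By Step 1 and Fubini's theorem, each label occupies volume at least $c_1\vol_m(W)$ in $W$, where $c_1=2^{-m}\eta/(2\ell_0)$.

\emph{Step 4: small pieces cover little.} A linear list of length at most $k$ induces one on the slice. Choose $b=c_2k^{-1/d}$. Since $m+1=d$, we have $kr^{m+1}=(2\ell_0c_2)^d$. If $c_2$ is a small enough constant, Lemma~\ref{lem:small} shows that the pieces of diameter at most $r$ have total volume at most $v_0/2$. The larger pieces and the unlabeled remainder then have total volume at least $v_0/2$. By Step 3, the error in the slice has volume at least $c_1v_0/2$. Integrating over $t\in(0,b^\alpha)$ gives $\err(L)\ge cb^\alpha=c'k^{-\alpha/d}$.
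\end{proof}

\begin{lemma}[Small Pieces]\label{lem:small}
Let $m\ge2$. Apply $k$ linear cuts to a convex subset of the unit ball of $\R^m$. The pieces of diameter at most $r$ have total volume at most
\[
C_m\big((k\,r^{m+1})^{1-1/m}+r^m\big).
\]
No condition is placed on the other pieces.
\end{lemma}

\begin{proof}
For a nonempty set $K$, let $\omega(K)$ be the average of $\sup_{x\in K}\ip{e}{x}$ over unit vectors $e$. This is half the mean width. It lies in $[0,1]$, and no cut increases it.

At most one nonempty piece leaves an empty remainder. If that piece is small, its volume is at most $(2r)^m$. Consider any other piece $C_i$ with diameter at most $r$ and positive volume. Write $H_i=\{\ip{w}{x}\ge\theta\}$ with $|w|=1$. Choose $z\in C_i$ whose depth $t_i=\ip{w}{z}-\theta$ is at least half the supremum of the depths in $C_i$. Then
\[
\vol_m(C_i)\le2t_i(2r)^{m-1}.
\]

Take any $x\in K_i$. The segment from $z$ to $x$ meets the boundary of $H_i$ at a point $x'\in C_i$. In particular $t_i\le|z-x'|\le r$. If $e$ is a unit vector with $|e-w|\le t_i/(2r)$, then $\ip{e}{z-x'}\ge t_i/2$. The vector $z-x$ is $z-x'$ times a factor of at least one, so $\ip{e}{z-x}\ge t_i/2$ as well. These vectors $e$ make up a fraction at least $c_m(t_i/r)^{m-1}$ of the sphere. Therefore
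\[
\omega(K_{i-1})-\omega(K_i)\ge\tfrac12c_m\,t_i^m/r^{m-1}.
\]
Summing over the pieces under consideration gives $\sum t_i^m\le Cr^{m-1}$. By H\"older's inequality, their total volume is at most
\[
Cr^{m-1}\sum t_i\ \le\ Cr^{m-1}k^{1-1/m}r^{1-1/m}\ =\ C\,(k\,r^{m+1})^{1-1/m}.\qedhere
\]
\end{proof}

\subsection{Lower Bound for Two Balls}\label{app:balls}

\begin{proof}[Proof of Theorem~\ref{thm:balls}]
The polynomial $-(|x-e_1/2|^2-\frac1{16})(|x+e_1/2|^2-\frac1{16})$ has the sign of $f$, and its gradient does not vanish on its zero set. So $f\in\cF_2$. The upper bound follows as in Theorem~\ref{thm:main}, since that argument did not use $d\ge3$.

For the lower bound, dilate by $4$. The domain becomes $K_0=B(0,4)$, and the positive class becomes the unit balls centered at $\pm2e_1$. Fix a list of length at most $k$, and let $\mathcal E$ be the volume of its error set. Put
\[
\tau=1/10,\qquad\sigma=\tau^2/100,\qquad O=B(0,\tau).
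\]
We will show that a patch of the boundary is removed while $O$ is still intact, and that each cut can remove only a thin part of that patch.

\emph{Step 1: choosing the patch.} If no cut meets $O$, then $\mathcal E\ge\vol(O)$ and we are done. Otherwise let $H_{I+1}$ be the first cut that meets $O$. Then $O\subseteq K_I$, and $H_{I+1}\supseteq\{\ip{e}{x}\ge\tau\}$ for some unit vector $e$.

The points of the two spheres whose tangent hyperplane passes through the origin are those of the form $(\pm3/2,z')$ with $|z'|=\sqrt3/2$. One of them, $z$, has $\ip{e}{z}\ge\sqrt3/2$. Let $v$ be the center of its sphere and put $\nu=z-v$. Then $|\nu|=1$, $\ip{\nu}{z}=0$ and $|z|=\sqrt3$.

For $x\in B(z,\sigma)$ and $o\in O$ we have $|o-x|\le2$. Expanding $x$ around $z$ gives
\begin{equation}\label{eq:tangent}
\big|\ip{x-v}{o-x}-\ip{\nu}{o}\big|\le3\sigma .
\end{equation}
Let $x_\lambda=x+\lambda(o-x)$ with $0\le\lambda\le\tau/8$. Then $|x_\lambda-v|^2-|x-v|^2=2\lambda\ip{x-v}{o-x}+\lambda^2|o-x|^2$, so
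\begin{equation}\label{eq:move}
|x_\lambda-v|^2-|x-v|^2\quad
\begin{cases}
\le-\lambda\tau/4&\text{if }\ip{\nu}{o}\le-\tau/2,\\
\ge\lambda\tau/4&\text{if }\ip{\nu}{o}\ge\tau/2.
\end{cases}
\end{equation}

Suppose that $K_I$ contains a point $x\in B(z,\sigma)$, and take $\lambda=\tau/8$. For every $o\in O$, the point $x_\lambda$ lies in $K_I$ by convexity. It is within $0.03$ of $z$, so it lies in $H_{I+1}$ and outside the other ball. Also $\big||x-v|^2-1\big|\le3\sigma<\lambda\tau/4$. By \eqref{eq:move}, $x_\lambda$ is positive when $o$ is in one cap of $O$ and negative when $o$ is in the opposite cap. The piece $C_{I+1}$ thus contains a constant volume of each label, so $\mathcal E\ge c$ and we are done.

We may therefore assume that $C_1,\dots,C_I$ cover $B(z,\sigma)$.

\emph{Step 2: the contribution of one piece.} For $0<h\le\sigma/2$, let
\[
Z=\{x\in B(z,\sigma):1<|x-v|\le1+h\}.
\]
All its points are negative, and $\vol(Z)\ge ch$. For $i\le I$ put $Z_i=Z\cap C_i$, and let $\mathcal E_i$ be the mislabeled volume in $C_i$. We claim that
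\begin{equation}\label{eq:piece}
\vol(Z_i)\le2^d\mathcal E_i+Ch^{(d+2)/2}.
\end{equation}
This is clear if $Z_i$ is empty or $C_i$ is labeled positive, so assume neither. If $C_i$ contains a point $x'\in B(v,1-h)$, then $(Z_i+x')/2\subseteq C_i\cap B(v,1)$. This set is mislabeled and has volume $2^{-d}\vol(Z_i)$, which proves \eqref{eq:piece}.

It remains to treat the case that $C_i$ misses $B(v,1-h)$. We confine $Z_i$ to a small ball and two thin slabs.

The midpoint of $x,x'\in Z_i$ lies in $C_i$. By the parallelogram law, $|x-x'|^2/4\le(1+h)^2-(1-h)^2$. Hence $Z_i$ has diameter at most $4\sqrt h$. Fix $x_0\in Z_i$ and put $\nu_0=x_0-v$, so that $|\nu_0|\ge1$. For $x\in Z_i$,
\[
|\ip{\nu_0}{x-x_0}|=\tfrac12\big||x-v|^2-|x_0-v|^2-|x-x_0|^2\big|\le10h .
\]
This is the first slab.

Write $H_i=\{\ip{w}{x}\ge\theta\}$ with $|w|=1$. Since $H_i$ misses $O$, we have $\theta\ge\tau$. For $x\in Z_i$, apply \eqref{eq:move} with $o=-\tau\nu/2$ and $\lambda=20h/\tau\le\tau/8$. It gives $|x_\lambda-v|^2\le(1+h)^2-5h<(1-h)^2$. So $x_\lambda\notin C_i$. But $x_\lambda\in K_{i-1}$ by convexity, so $x_\lambda\notin H_i$. Therefore
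\[
0\le\ip{w}{x}-\theta\le|x-x_\lambda|\le40h/\tau .
\]
This is the second slab.

The two slabs are transverse. Indeed, $\ip{w}{x_0}\ge\tau$, while \eqref{eq:tangent} with $o=0$ gives $|\ip{\nu_0}{x_0}|\le3\sigma$. Since $|x_0|\le2$, the component of $w$ orthogonal to $\nu_0$ has norm at least $(\tau-3\sigma)/2\ge\tau/4$. The projection of $Z_i$ on the plane spanned by $w$ and $\nu_0$ thus has area at most $Ch^2$. Its extent in each of the other $d-2$ orthogonal directions is at most $4\sqrt h$. This proves \eqref{eq:piece}.

\emph{Step 3: summing.} Summing \eqref{eq:piece} over $i\le I$ gives $ch\le2^d\mathcal E+Ckh^{(d+2)/2}$. Choose $h=c'k^{-2/d}$, with $c'\le\sigma/2$ so small that the last term is at most $ch/2$. Then $\mathcal E\ge c''k^{-2/d}$.
\end{proof}

\subsection{Proofs of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:pool}]
By Theorem~\ref{thm:main} or~\ref{thm:balls}, there are an integer $k=\Theta(\epsilon^{-d/\alpha})$ and $f\in\cF_\alpha$ such that every linear list of length at most $k$ has error at least $5\epsilon$.

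We use the relative deviation inequality \citep{VC74,AS93}. For a class of events with growth function $\Pi$, and the empirical measure $\hat\mu$ of $N$ i.i.d.\ points, it states that
\[
\Pr\Big(\exists A:\ \mu(A)-\hat\mu(A)>\gamma\sqrt{\mu(A)}\Big)\le4\,\Pi(2N)\,e^{-N\gamma^2/4}.
\]
Halfspaces pick out at most $(2N)^{d+1}+1$ subsets of $2N$ points. So the error sets of our lists satisfy $\log\Pi(2N)\le Ck\log N$. Take $\gamma=\sqrt\epsilon$. By the assumption on $N$, with probability at least $1-\delta$ every such list errs on more than $2\epsilon N$ pool points.

A run in which $R$ rounds auto-label a point defines a linear list of length at most $2R$, and this list reproduces all machine labels. If the run has error at most $\epsilon$ and coverage at least $1-\epsilon$, the list errs on at most $2\epsilon N$ pool points. Hence $R>k/2$. Different rounds remove disjoint sets of validation points, which gives the last claim.
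\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lift}]
On $\B$ we have $\frac12|x-x'|\le|\tilde x-\tilde x'|\le|x-x'|$. A polynomial in $x$ is a polynomial of the same degree in $\tilde x$. Hence (R1)--(R4) hold for the lifted instance with the same $\alpha$, with $s=d-1$, and with a larger constant $M$. The spherical case of Theorem~\ref{thm:rates} gives the upper bounds.

We include the standard proof of the lower bound. Let $\chi\ge0$ be a nonzero smooth function supported in the unit ball of $\R^{d-1}$. For small $b$, place $J=\Theta(b^{-(d-1)})$ disjoint balls $B(u_j,b)$ inside the ball of radius $1/2$ in $\R^{d-1}$. For independent fair bits $\xi_j$, let $f$ be positive where
\[
t\le b^\alpha\sum_{j=1}^J\xi_j\,\chi\big((u-u_j)/b\big).
\]
The right side has bounded $\alpha$-H\"older and Lipschitz norms, uniformly in $b$ and the bits. So these labelings lie in $\cF_\alpha$. The bit $\xi_j$ determines the label on a region of measure $\beta=\Theta(b^{d-1+\alpha})$ and affects nothing else. These regions are disjoint.

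Choose $b=cn^{-1/(d-1+\alpha)}$ so that $n\beta\le1/2$. With probability at least $1/2$ a given region contains no sample point. Its label is then a fair coin given the data. The expected error of any learner, averaged over the bits, is thus at least $J\beta/4\ge c'n^{-\alpha/(d-1+\alpha)}$.
\end{proof}

\end{document}
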